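# A Sharp Threshold for Retrieving Implicit Variables in Convex Restriction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex restriction certifies through Brouwer's theorem that a system of nonlinear constraints has a solution, but it does not produce one. This paper determines how much of the restriction can be used if the solution must also be computed. For quadratic envelopes obtained from Hessian bounds, the answer is 3/8, independently of the dimension and of the self-mapping polytope. If the restriction is scaled about its nominal point by $\theta<3/8$, the certified solutions form one smooth nonsingular branch, and the fixed-point iteration finds them at the sharp rate $\sqrt{1+8\theta}-1$. For every $\theta>3/8$, retrieval is PPAD-complete for sparse quadratic systems and can require exponentially many evaluations for smooth systems. The result yields a damped sequential convex restriction whose iterates are joined by a continuous feasible path.

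## 1 Introduction

Many optimization methods must solve a system of nonlinear equations after every change of the decision variables. Consider the constraints

$$f(x,u)=0,\qquad h(x,u)\le 0, \tag{1}$$

with $n$ equations, implicit variables $x\in\mathbf R^n$ and explicit variables $u\in\mathbf R^m$. Building on [10], Lee, Turitsyn and Slotine [12] construct a convex set $\mathcal U^{\rm cvxrs}$ around a nominal solution such that (1) is solvable for every $u\in\mathcal U^{\rm cvxrs}$. Their algorithm optimizes over this set, retrieves $x$ by a fixed-point iteration, and repeats. They point out that this iteration stays bounded but need not converge [12, Remark 2].

As an example, take $x=u-2x^2$ with the origin as nominal point. The convex restriction is $[-1/8,1]$. At $u=1$ the iteration is the chaotic map $x\mapsto1-2x^2$. The Kantorovich condition covers $|u|\le1/8$, the map is a contraction of $[-u,u]$ for $0<u<1/4$, and its positive fixed point loses stability at $u=3/8$.

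A scalar equation can be solved in other ways. We ask whether this is true in general: *on what fraction of a convex restriction can the certified solution be found?* It turns out that the example is the worst case among all systems, and that the point where its iteration fails is also the point where retrieval becomes intractable.

Earlier guarantees require more than a real self-mapping set. The Brouwer conditions in [6, 10, 11, 12] give existence only. Krawczyk-type tests give uniqueness from an enclosure of the Jacobian, but not from an enclosure of slopes [13]. The closest result we know is due to Cui and Sun [4], who obtain uniqueness and convergence from an invariant polydisc by using the complex structure of a power flow map. Our guarantee uses only the real inequalities that define the restriction.

Section 2 fixes the setting. Section 3 proves (a) uniqueness, (b) linear convergence and (c) nonsingularity below 3/8. Section 4 shows that these properties fail beyond 3/8 and proves two lower bounds that apply to every algorithm. Section 5 applies the results to sequential convex restriction, and Section 6 concludes.

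## 2 Preliminaries

### 2.1 Representation and Envelopes

Following [12], write $f=M\psi(z,u)$ and $h=L\psi(z,u)$, where $z=Cx$, $\operatorname{rank}C=n$, and $\psi$ is a vector of basis functions. We translate the nominal point to the origin.

**Condition 1.** $f(0,0)=0$, $h(0,0)\le0$, and $J=\nabla_xf(0,0)$ is invertible.

**Condition 2.** Each $\psi_j$ is $C^2$, and there are constant matrices $Q_j^\ell\preceq0\preceq Q_j^u$ such that

$$Q_j^\ell\preceq\tfrac12\nabla^2\psi_j\preceq Q_j^u\quad\text{everywhere.}$$

The envelopes $\psi_j^\ell$ and $\psi_j^u$ are the first-order Taylor polynomial of $\psi_j$ at the origin plus the quadratic forms of $Q_j^\ell$ and $Q_j^u$, respectively.

If $\psi_j$ is quadratic, every globally valid quadratic concave envelope that is tight at the origin satisfies Condition 2. So do the trigonometric and logistic envelopes in [12, Appendix A].

### 2.2 Convex Restriction

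Let $g(z,u)=\psi(z,u)-\nabla_z\psi(0,0)z$, and obtain $g^\ell,g^u$ from $\psi^\ell,\psi^u$ by subtracting the same term. The equation $f=0$ is equivalent to $x=G(x,u)$, where

$$G(x,u)=x-J^{-1}f(x,u)=-J^{-1}Mg(Cx,u).$$

For $z^\ell\le z^u$, define

$$A=\begin{bmatrix}C\\-C\end{bmatrix},\quad b=\begin{bmatrix}z^u\\-z^\ell\end{bmatrix},\quad \mathcal P=\{x\mid Ax\le b\},\quad K=-AJ^{-1}M .$$

Let $g^u_{\mathcal P}$ and $g^\ell_{\mathcal P}$ be the componentwise maximum of $g^u$ and minimum of $g^\ell$ over $z^\ell\le z\le z^u$. Define $\psi^u_{\mathcal P}$ and $\psi^\ell_{\mathcal P}$ likewise. We call $(\bar u,b)$ a *certificate* if

$$\begin{aligned}K^+g^u_{\mathcal P}(\bar u,b)+K^-g^\ell_{\mathcal P}(\bar u,b)&\le b,\\ L^+\psi^u_{\mathcal P}(\bar u,b)+L^-\psi^\ell_{\mathcal P}(\bar u,b)&\le0,\end{aligned}\tag{2}$$

where $K^+=\max(K,0)$ and $K^-=\min(K,0)$ entrywise. The set $\mathcal U^{\rm cvxrs}$ consists of the $\bar u$ that admit a certificate.

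The first inequality makes $G(\cdot,\bar u)$ a self-map of $\mathcal P$, and the second gives $h(\cdot,\bar u)\le0$ on $\mathcal P$ [12, Theorem 2]. Certificates form a convex set containing $(0,0)$. Consequently, for $0\le\theta\le1$,

$$G_\theta:=G(\cdot,\theta\bar u)\ \text{ maps }\theta\mathcal P\text{ into itself, and }\ h(\cdot,\theta\bar u)\le0\ \text{ on }\theta\mathcal P. \tag{3}$$

## 3 Retrieval below the Threshold

Fix a certificate $(\bar u,b)$. For $y=(x,u)$, write $G(y)=Bu+r(y)$ with $B=\nabla_uG(0,0)$, so that $r(0)=0$ and $\nabla r(0)=0$. Put

$$c=B\bar u,\qquad R=\mathcal P-c,\qquad \widehat{\mathcal P}=\mathcal P\times\{\bar u\}.$$

Sums and differences of sets are taken elementwise. The polytope $\mathcal P$ need not be symmetric or full-dimensional, and it need not contain the origin.

### 3.1 Curvature Bounds from the Certificate

For each row $i$ of $A$, let $S_i(x,u)$ be the quadratic form of the positive semidefinite matrix $\sum_j(K_{ij}^+Q_j^u+K_{ij}^-Q_j^\ell)$, evaluated at $(Cx,u)$. For a symmetric bilinear map $H$ with values in $\mathbf R^n$, write $H[y]=H[y,y]$. We call $H$ *admissible* if $A_iH[y]\le S_i(y)$ for all $i$ and $y$.

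Since $AG=Kg$, Condition 2 makes $\frac12\nabla^2G$ admissible at every point. Averages of admissible maps are admissible. Taylor's formula with integral remainder therefore gives, for any $y$ and $e$, admissible maps $H_1$ and $H_2$ such that

$$\nabla r(y)e=2H_1[y,e]=\tfrac12\big(H_1[y+e]-H_1[y-e]\big), \tag{4}$$

$$r(y+e)=r(y)+\nabla r(y)e+H_2[e]. \tag{5}$$

Taking $y=0$ in (5) shows that every value $r(e)$ equals $H[e]$ for some admissible $H$.

**Lemma 1.** We have $c\in\mathcal P$. If $H$ is admissible, $\alpha,\beta\ge0$ and $y\in\alpha\widehat{\mathcal P}-\beta\widehat{\mathcal P}$, then $H[y]\in(\alpha+\beta)^2R$.

*Proof.* For $z^\ell\le z\le z^u$, the quantity $K_i^+g^u(z,\bar u)+K_i^-g^\ell(z,\bar u)$ is at most $b_i$. Its affine part is $A_ic$ and its quadratic part is nonnegative. Hence $c\in\mathcal P$. Taking $z=Cx$ gives

$$S_i\le b_i-A_ic\quad\text{on }\widehat{\mathcal P}. \tag{6}$$

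Since $\sqrt{S_i}$ is a seminorm, $A_iH[y]\le S_i(y)\le(\alpha+\beta)^2(b_i-A_ic)$. These inequalities define $(\alpha+\beta)^2R$. ∎

In particular $0\in R$, so the sets $tR$ increase with $t\ge0$.

### 3.2 An Invariant Set of Tangent Vectors

For $\theta>1/4$, the map $G_\theta$ need not contract $\theta\mathcal P$ in any norm. We therefore measure tangent vectors in a way that depends on their base point, in the spirit of the Earle–Hamilton theorem for holomorphic maps [7].

Let $s>0$ solve $s+2s^2=\theta$, and set

$$\lambda=4s=\sqrt{1+8\theta}-1,\qquad \alpha=\tfrac32s+s^2,\qquad\beta=\tfrac12s-s^2 .$$

Then $\alpha-\beta=\theta$ and $\alpha+\beta=2s$. The inequality $\theta\le3/8$ is equivalent to $\lambda\le1$, and it implies $\beta>0$. Define

$$\mathcal T=\Big\{(x,v)\ \Big|\ v\in\tfrac s2(R-R),\quad x\pm v\in\theta c+\alpha R-\beta R\Big\},$$

where the last inclusion is required for both signs.

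**Lemma 2.** Let $0<\theta\le3/8$. If $(x,v)\in\mathcal T$, then $\big(G_\theta(x),\,\lambda^{-1}\nabla G_\theta(x)v\big)\in\mathcal T$.

*Proof.* Let $y=(x,\theta\bar u)$, $e=(v,0)$ and $v'=\nabla G_\theta(x)v=\nabla r(y)e$. Then $y\pm e\in\alpha\widehat{\mathcal P}-\beta\widehat{\mathcal P}$ and $e\in\frac s2\widehat{\mathcal P}-\frac s2\widehat{\mathcal P}$. By Lemma 1, every admissible $H$ satisfies

$$H[y\pm e]\in4s^2R,\qquad H[e]\in s^2R .$$

Equation (4) gives $v'\in2s^2(R-R)$. Thus $v'/\lambda\in\frac s2(R-R)$, which is the first requirement.

By (5), there are admissible maps $H_\pm$ with

$$G_\theta(x)\pm v'=\theta c+r(y\pm e)-H_\pm[e]\ \in\ \theta c+4s^2R-s^2R .$$

Because $\lambda\le1$, the vectors $\pm(1-\lambda)v'/\lambda$ lie in $(\frac s2-2s^2)(R-R)$. Adding them and using the convexity of $R$, we get

$$G_\theta(x)\pm v'/\lambda\ \in\ \theta c+\big(\tfrac s2+2s^2\big)R-\big(\tfrac s2-s^2\big)R .$$

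The last coefficient is $\beta$, and $\frac s2+2s^2\le\alpha$ since $s\le1$. ∎

### 3.3 Convergence and its Consequences

Let $V$ be the span of $\mathcal P-\mathcal P=R-R$, and let $\|\cdot\|_{\mathcal P}$ be the norm on $V$ with this set as its unit ball.

**Theorem 1 (Retrieval below 3/8).** Assume Conditions 1 and 2, and let $(\bar u,b)$ be a certificate. For $0<\theta\le3/8$, $k\ge0$ and $x,x'\in\theta\mathcal P$,

$$\|G_\theta^k(x)-G_\theta^k(x')\|_{\mathcal P}\le2\lambda^k\|x-x'\|_{\mathcal P}. \tag{7}$$

If $\theta<3/8$, then the following hold.

(a) The equation $f(x,\theta\bar u)=0$ has exactly one solution $x^*$ in $\theta\mathcal P$, and $h(x^*,\theta\bar u)\le0$.

(b) For every $x\in\theta\mathcal P$, including the linear prediction $x=\theta c$, we have $\|G_\theta^k(x)-x^*\|_{\mathcal P}\le\lambda^k$.

(c) The matrix $I-J^{-1}\nabla_xf(x^*,\theta\bar u)$ has spectral radius at most $\lambda$. In particular, $\nabla_xf(x^*,\theta\bar u)$ is invertible.

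*Proof.* If $x\in\theta\mathcal P=\theta c+\theta R$ and $v\in\beta(R-R)$, then $(x,v)\in\mathcal T$, because $\theta+\beta=\alpha$ and $\beta\le s/2$. Applying Lemma 2 repeatedly gives

$$\nabla(G_\theta^k)(x)\,v\in\lambda^k\tfrac s2(R-R).$$

Hence $\nabla(G_\theta^k)(x)$ preserves $V$, and its norm on $V$ is at most $\lambda^k/(1-2s)\le2\lambda^k$. Integrating along a segment proves (7).

Statements (a) and (b) follow from (3), Brouwer's theorem and (7), since $\theta\mathcal P$ has diameter at most $\theta<1/2$.

The matrix in (c) is $\nabla G_\theta(x^*)$. The derivative bound shows that its spectral radius on $V$ is at most $\lambda$, so it suffices to show that its range lies in $V$.

The space $V$ is the common kernel of those rows $A_i$ for which $A_ix=b_i$ throughout $\mathcal P$. Fix such a row, let $y=(x^*,\theta\bar u)$, and take $H_1$ from (4). By (6), $S_i(y)=0$. By Lemma 1 and $A_iR=\{0\}$, also $A_iH_1[y]=0$. The positive semidefinite forms $S_i$ and $S_i-A_iH_1$ both vanish at $y$, so $y$ lies in both kernels. Therefore $A_i\nabla r(y)e=2A_iH_1[y,e]=0$ for every $e$. ∎

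The solution in Theorem 1 does not depend on the certificate used to locate it.

**Corollary 1 (A Single Smooth Branch).** For $u\in\bigcup_{0<\theta<3/8}\theta\,\mathcal U^{\rm cvxrs}$, the iterates of $G(\cdot,u)$ started at $Bu$ converge to a feasible point $X(u)$. The map $X$ extends to a $C^2$ map on a neighborhood of this set.

*Proof.* Convergence is Theorem 1(b). By (c), there is a norm on $\mathbf R^n$ in which $\nabla_xG(X(u),u)$ has norm less than one. For all $u'$ near $u$, the map $G(\cdot,u')$ is then a contraction of a fixed small ball about $X(u)$ into itself. Its fixed point is $C^2$ in $u'$ by the implicit function theorem. The orbit of $Bu$ enters the interior of this ball after finitely many steps. By continuity, so does the orbit of $Bu'$ under $G(\cdot,u')$. ∎

**Remark 1 (Uncertainty).** Uncertain variables can be appended to $u$. If $((\bar u,w),b)$ is a certificate for all $w\in\mathcal W$, then for $\theta<3/8$ the decision $\theta\bar u$ has a smooth, computable feasible response to every $w\in\theta\mathcal W$.

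**Remark 2 (The Critical Value).** At $\theta=3/8$, a residual of $2\delta$ is reached in $O(\delta^{-1}\log\delta^{-1})$ iterations. For $\theta'=3/8-\delta$ the rate is at most $1-2\delta$, so this many iterations give $x'\in\theta'\mathcal P$ with $\|G_{\theta'}(x')-x'\|_{\mathcal P}\le\delta$. Put $x=x'+\delta c\in\frac38\mathcal P$ and $e=(c,\bar u)$. On the segment from $(x',\theta'\bar u)$ to $(x,\frac38\bar u)$, equation (4) and Lemma 1 give $\|\nabla r\,e\|_{\mathcal P}\le\frac12(11/8)^2<1$. Hence $\|G_{3/8}(x)-x\|_{\mathcal P}\le2\delta$.

**Remark 3 (Necessity of the Hessian Bounds).** Bounds on function values alone give no positive threshold. The function $x^2\sin^2(Nx)$ has the same envelopes, $0$ and $x^2$, as the square. Yet for any $\theta>0$, the number of solutions of $x=\theta-2x^2\sin^2(Nx)$ in $(s,\theta)$ tends to infinity with $N$.

## 4 Retrieval above the Threshold

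In all constructions of this section, $u$ is a scalar and $C=J=I$. Linear terms are their own envelopes, and each square is enclosed between zero and itself.

### 4.1 Loss of Uniqueness and Continuity

**Example 1 (Sharpness of Theorem 1).** For $x=u-2x^2$, the value $\bar u=1$ is certified by $\mathcal P=[-1,1]$. The solution at $u=\theta$ is $s$, and $G_\theta'(s)=-\lambda$. The rate is therefore attained.

The box $[-1,1]^2$ likewise certifies $\bar u=1$ for $x_1=u-2x_2^2$, $x_2=u-2x_1^2$. At $u=3/8$, the Jacobian at the solution $(\frac14,\frac14)$ is singular. For $3/8<\theta\le1$, the box $\theta\mathcal P$ contains the three solutions $(s,s)$, $(a_0,a_1)$ and $(a_1,a_0)$, where

$$a_0=\frac{1-\sqrt{8\theta-3}}4,\qquad a_1=\frac{1+\sqrt{8\theta-3}}4 . \tag{8}$$

Segments in a convex restriction are used in [11] as feasible transition paths. The next example shows that, for general systems, the implicit variable may be unable to follow such a segment beyond 3/8.

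**Example 2 (A Forced Jump).** Given $3/8<\theta\le1$, choose $\bar u<1$ with $\theta\bar u>3/8$, and put $\eta=\sqrt{\bar u}-\bar u$. Choose $0<\mu<(3\eta/64)^2$ so that $u_1=3/8+2\mu\le\theta\bar u$, and let $u_*=3/8+\mu$. Consider

$$x_1=u-2x_2^2,\qquad x_2=u-2x_1^2+e(u),\qquad e(u)=\eta u(u_*-u).$$

The envelopes of $e$ at $\bar u$ lie in $[-\eta,\eta]$. On the box $[-\sqrt{\bar u},\sqrt{\bar u}]^2$, the envelopes of both right-hand sides therefore lie between $-\bar u-\eta=-\sqrt{\bar u}$ and $\bar u+\eta=\sqrt{\bar u}$. So this box certifies $\bar u$.

Suppose that a continuous solution on $[0,u_1]$ starts at the origin. With $\sigma=x_1+x_2$ and $\tau=x_2-x_1$, the equations become

$$\tau(1-2\sigma)=e,\qquad \tau^2+(\sigma-\tfrac12)(\sigma+\tfrac32)=2u-\tfrac34+e .$$

On $(0,u_*)$ we have $0<e<1$, so continuity gives $\sigma<1/2$ and $\tau>0$. Also $\sigma\ne-1/2$ there, since otherwise $e^2/4=2u+1/4+e$. At $u_*$ it follows that $|\sigma|\le1/2$, and hence $\tau\ge\sqrt{2\mu}$.

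On $(u_*,u_1]$ we have $e<0$, so $\tau$ stays positive and $\sigma>1/2$. At $u_1$, the second equation gives $\tau\le2\sqrt\mu$ and $2\sigma-1\le4\mu$. The first then gives $\frac38\eta\mu\le|e(u_1)|\le8\mu^{3/2}$, contradicting the choice of $\mu$.

### 4.2 Quadratic Constraints

For fixed rational $\theta\in(0,1]$, define the problem Retrieval$(\theta)$ as follows. The input is a rational system with basis functions of degree at most two satisfying Conditions 1 and 2, a rational pair $(\bar u,b)$ promised to be a certificate, and $\varepsilon>0$ written in binary. The output is any $x$ with

$$\|f(x,\theta\bar u)\|_\infty\le\varepsilon,\qquad h(x,\theta\bar u)\le0 .$$

PPAD-hardness just beyond a contraction threshold is known in other settings, such as performative prediction [1]. Here contraction on $\theta\mathcal P$ can fail from $\theta=1/4$ on, but hardness begins only after $3/8$.

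We reduce from Pure-Circuit, which is PPAD-complete [5, Theorem 2.1]. An instance is a set of nodes, each the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to every node, subject to two rules.

- A NOR gate has two inputs and one output. It outputs $1$ if both inputs are $0$, and it outputs $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

**Theorem 2 (Complexity of Retrieval).** Retrieval$(\theta)$ is solvable in polynomial time for $\theta<3/8$ and is PPAD-complete for $\theta>3/8$. Hardness holds with a constant $\varepsilon=\varepsilon(\theta)$ for systems of the form

$$x_0=u,\qquad x_i=u-x_{j(i)}^2-x_{k(i)}^2\ \ (i\ge1),\qquad -u\le x_i\le u\ \ (i\ge0). \tag{9}$$

*Proof. Upper bounds.* By (3), it suffices to approximate a fixed point of a rational quadratic self-map of $\theta\mathcal P$, in the sense of a small residual. For polynomially computable and polynomially continuous self-maps of rational polytopes, this problem is in PPAD [8].

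For $\theta<3/8$, run the iteration from $\theta c$. After each step, round to a fixed polynomial number of bits and return to a nearest point of $\theta\mathcal P$ in $\|\cdot\|_\infty$ by linear programming. If every step has error at most $\eta$ in $\|\cdot\|_{\mathcal P}$, then telescoping with (7) bounds the distance to $x^*$ after $k$ steps by $\lambda^k+2\eta/(1-\lambda)$. The equivalence constants of the two norms on $V$, and the Lipschitz constant of $f$ on $\theta\mathcal P$, have polynomially bounded logarithms. Polynomially many steps and bits therefore suffice.

*The certificate.* Let $\theta>3/8$, and fix a rational $\theta_0\le\theta$ in $(3/8,1/2)$. For $\bar u=\theta_0/\theta$, the box $[-\bar u,\bar u]^n$ certifies every system (9), since $\bar u-2\bar u^2\ge-\bar u$. The system must be solved at $u=\theta_0$. If $\varepsilon\le\theta_0-2\theta_0^2$, every coordinate of a valid output lies in $[0,\theta_0]$.

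On this interval, $\Phi(p,q)=\theta_0-p^2-q^2$ is decreasing and 1-Lipschitz in each argument. Let $\varphi(p)=\Phi(p,p)$, and define $s$, $a_0$ and $a_1$ with $\theta_0$ in place of $\theta$. Then $0<a_0<1/4<s<a_1<\theta_0$, the map $\varphi$ exchanges $a_0$ and $a_1$, and

$$\Phi(a_0,a_0)=a_1,\qquad\Phi(a_1,a_0)=\tfrac14,\qquad\Phi(s,a_0)=\tfrac12(s+a_1). \tag{10}$$

Put $\delta=\frac18\min\{s-\frac14,\,a_1-s\}$ and require $\varepsilon\le\delta$. Call a number *low* if it is at most $s-\delta$, and *high* if it is at least $s+\delta$. Decode a number as $j\in\{0,1\}$ if it is within $\delta$ of $a_j$, and as $\bot$ otherwise.

*Amplifiers.* The map $\varphi\circ\varphi$ is an increasing self-map of $[0,\theta_0]$, and

$$\varphi(\varphi(p))-p=-8\,(p+s+\tfrac12)(p-a_0)(p-s)(p-a_1).$$

Its iterates therefore converge to $a_0$ uniformly on low numbers and to $a_1$ uniformly on high numbers. Their ranges shrink to $[a_0,a_1]$.

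An *amplifier* is a chain of $2N$ equations $x_{\rm next}=u-2x_{\rm prev}^2$, and an *inverter* is a chain of $2N+1$ such equations. Choose $N$ large and then $\varepsilon$ small, depending only on $\theta_0$. In every valid output, the following then hold.

- Every such chain ends in $[a_0-\delta,a_1+\delta]$.
- An amplifier sends low inputs to $0$ and high inputs to $1$.
- An inverter sends low inputs to $1$ and high inputs to $0$.

Since $x_0$ is high, an inverter applied to it supplies a variable $x_\circ$ that decodes as $0$. Each circuit node $p$ will be represented by the last variable $x_p$ of a chain.

*NOR gates.* For inputs $p$ and $q$, introduce a variable with right-hand side $u-x_p^2-x_q^2$ and amplify it. If both inputs are $0$, then by (10) this variable is at least $a_1-3\delta$, which is high. If one input is $1$, the other is at least $a_0-\delta$. The variable is then at most $\frac14+3\delta$, which is low.

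*PURIFY gates.* For input $p$, obtain the first output by amplifying $x_p$. For the second, introduce a variable with right-hand side $u-x_p^2-x_\circ^2$ and apply an inverter. The preceding estimates show that both outputs copy an input in $\{0,1\}$. If the first output is $\bot$, then $|x_p-s|<\delta$. By (10), the new variable is then at least $\frac12(s+a_1)-3\delta$. This is high, so the second output is $0$.

The system has size linear in that of the circuit, and every valid output decodes to a solution of Pure-Circuit. ∎

### 4.3 General Smooth Constraints

When the basis functions are accessed through evaluations, no complexity assumption is needed. We use the following result, due to Hirsch, Papadimitriou and Vavasis [9] for deterministic algorithms and to Babichenko [2] for bounded-error randomized ones. There are constants $M_0,\varepsilon_0>0$ such that, for maps $F:[0,1]^d\to[0,1]^d$ that are $M_0$-Lipschitz in $\|\cdot\|_\infty$, finding $\xi$ with $\|F(\xi)-\xi\|_\infty\le\varepsilon_0$ takes $2^{\Omega(d)}$ evaluations in the worst case.

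**Theorem 3 (Evaluation Complexity).** Fix $3/8<\theta\le1$. There is $\kappa>0$ with the following property. For every even $n$, there is a family of $C^\infty$ systems satisfying Conditions 1 and 2, with common envelopes and a common certificate, on which every bounded-error randomized algorithm needs $2^{\Omega(n)}$ evaluations of $\psi$ and its derivatives to reach $\|f(x,\theta\bar u)\|_\infty\le\kappa n^{-4}$.

*Proof.* We first build a system with a cube of solutions, and then let a small perturbation select the fixed points of $F$.

Choose $\bar u<1$ with $\theta_0=\theta\bar u>3/8$, and choose $z_1>1/4$ with $z_1+2z_1^2<\theta_0$. There is an even $C^\infty$ function $\omega$ with $\omega(0)=0$, $0\le\omega''\le2$, and $\omega'=1/2$ on $[z_1,\infty)$. We use the envelopes $0\le\omega(z)\le z^2$.

The function $\varphi=\theta_0-2\omega$ is 1-Lipschitz and satisfies $\varphi(z_1)>z_1$. It has slope $-1$ on $Z=[z_1,\varphi(z_1)]$, so it reflects this interval. Hence $D(z)=z-\varphi(\varphi(z))$ is nondecreasing on $\mathbf R$ and vanishes on $Z$.

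Let $d=n/2$, and extend $F$ to $\mathbf R^d$ by projecting its argument onto the cube. Let $\widetilde F$ be the smoothing in Appendix A with accuracy $\varepsilon_0/2$. Define $E:\mathbf R^d\to Z^d$ by

$$E(p)=z_1\mathbf 1+|Z|\,\widetilde F\big((p-z_1\mathbf 1)/|Z|\big).$$

Take a smooth compactly supported function $\chi$ that vanishes near $0$ and has $\chi(\theta_0)=1$. With $x=(p,q)$, consider

$$p_i=u-2\omega(q_i)+\eta\,\chi(u)\tanh\big(E_i(p)-p_i\big),\qquad q_i=u-2\omega(p_i).$$

Each basis function $\chi(u)\tanh(E_i(p)-p_i)$ vanishes near the origin and has second partial derivatives of size $O(d^2)$. It therefore satisfies Condition 2 with envelopes $\pm O(d^3)(\|p\|_2^2+u^2)$ that do not depend on $F$. These are $O(d^4)$ on the unit box. For a suitable $\eta=\Theta(d^{-4})$, their contribution is at most $\sqrt{\bar u}-\bar u$. As in Example 2, the box $[-\sqrt{\bar u},\sqrt{\bar u}]^n$ then certifies $\bar u$.

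Suppose the residual at $u=\theta_0$ is at most $\varepsilon$. Eliminating $q_i$ gives

$$\big|D(p_i)+\eta\tanh\big(p_i-E_i(p)\big)\big|\le2\varepsilon .$$

Since $D$ is nondecreasing and $D(E_i(p))=0$, the two terms cannot have opposite signs. Thus $\eta\tanh|p_i-E_i(p)|\le2\varepsilon$.

If $\varepsilon\le\frac\eta2\tanh(|Z|\varepsilon_0/2)$, then $\xi=(p-z_1\mathbf 1)/|Z|$ satisfies $\|\xi-F(\xi)\|_\infty\le\varepsilon_0$, and so does its projection onto the cube. One evaluation of $\psi$ and its derivatives uses $O(d)$ values of $F$, which proves the bound. ∎

## 5 Damped Sequential Convex Restriction

Consider minimizing a differentiable convex function $f_0(u)$ subject to (1), with finite infimum $f_0^*$. The algorithm of [12] moves to a minimizer $\bar u^{(k)}$ of $f_0$ over the current restriction. By Section 4, the state at such a point may be singular, unreachable along the segment, or hard to compute.

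Instead, fix $0<\theta<3/8$ and set

$$u^{(k+1)}=u^{(k)}+\theta\big(\bar u^{(k)}-u^{(k)}\big).$$

Let $x^{(k+1)}$ be the limit in Corollary 1, and keep the same matrices $Q_j^\ell,Q_j^u$ at every nominal point. For $\theta=1/3$, the retrieval rate is below $0.915$ for every problem and at every step.

**Corollary 2 (Damped Iteration).** Suppose that the subproblems attain their minima, and let $\Delta_k=f_0(u^{(k)})-f_0(\bar u^{(k)})$. Then the iterates are joined by a continuous feasible path on which $\nabla_xf$ is invertible, and

$$\sum_k\Delta_k\le\frac{f_0(u^{(0)})-f_0^*}{\theta}.$$

Every accumulation point at which $\nabla_xf$ is invertible is a Fritz John point. It is a KKT point if the Mangasarian–Fromovitz condition holds there.

*Proof.* Theorem 1 and Corollary 1 supply the path and preserve Condition 1. Convexity gives $f_0(u^{(k+1)})\le f_0(u^{(k)})-\theta\Delta_k$, which proves the bound.

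The last statements follow from the usual feasible-direction argument. Suppose that such an accumulation point is not a Fritz John point, and let $B_k\to B_*$ along the corresponding subsequence. By Gordan's theorem, some $w$ satisfies $\nabla f_0\,w<0$ and $\nabla h_j\,(B_*w,w)<0$ at that point for all active $j$.

In coordinates centered at the $k$th iterate, take $\bar u=tw$ and the box with center $tCB_kw$ and half-width $\gamma t^2$, where $\gamma t\le1$. The first left-hand side in (2) is $tAB_kw+O(t^2)$, uniformly in $\gamma$ and along the subsequence. The first inequality therefore holds for a fixed large $\gamma$. The second left-hand side is $h+t\nabla h\,(B_kw,w)+O(t^2)$, evaluated at the iterate. It is nonpositive for a fixed small $t$ and all large $k$ in the subsequence. Thus $\Delta_k$ stays bounded away from zero along the subsequence, a contradiction. ∎

## 6 Concluding Remarks

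We have shown that the inner three-eighths of a convex restriction carries a single smooth branch of certified solutions, computable at a rate independent of the problem. No larger fraction has this property, and beyond it retrieval is as hard as a general Brouwer problem.

The lower bounds are worst-case statements, so particular models such as power networks may admit a larger fraction. Envelopes that are valid only on a bounded range, such as the sine envelopes in [11], are outside Condition 2. At $\theta=3/8$ exactly, we do not know whether the dependence on the accuracy in Remark 2 can be made polylogarithmic.

## Appendix A Smoothing with Few Evaluations

The construction adapts the sampling along the diagonal used by Chen, Deng and Teng [3].

**Lemma 3.** Let $F:\mathbf R^d\to[0,1]^d$ be $M_0$-Lipschitz in $\|\cdot\|_\infty$, and fix $\delta>0$. There is a $C^\infty$ map $\widetilde F:\mathbf R^d\to[0,1]^d$ within $\delta$ of $F$, with first partial derivatives $O(d)$ and second partial derivatives $O(d^2)$. Its value and all its derivatives at a point are determined by $O(d)$ values of $F$. The constants depend only on $M_0$ and $\delta$.

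*Proof.* Let $\rho=\delta/(2M_0)$ and $T=\lceil2d/\delta\rceil$. Choose a smooth $\rho$-periodic function $\zeta:\mathbf R\to[0,1]$ that vanishes near $\rho\mathbf Z$, equals one at distance at least $\rho/(2T)$ from $\rho\mathbf Z$, and has $\zeta'=O(T/\rho)$ and $\zeta''=O(T^2/\rho^2)$. Let $\pi_t$ round down to the lattice $(t\rho/T)\mathbf 1+\rho\mathbf Z^d$, and define

$$\widetilde F(\xi)=\frac1T\sum_{t=1}^TF(\pi_t(\xi))\prod_{j=1}^d\zeta(\xi_j-t\rho/T).$$

Each product vanishes near the discontinuities of $\pi_t$, and $F\circ\pi_t$ is locally constant elsewhere. This gives the smoothness, the derivative bounds and the evaluation count. Each coordinate of $\xi$ makes at most one of the $T$ products differ from one. Hence the error is at most $M_0\rho+d/T\le\delta$. ∎

## References

[1] I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, and J. Yan, *On the computational complexity of performative prediction*, arXiv:2601.20180.

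[2] Y. Babichenko, *Query complexity of approximate Nash equilibria*, J. ACM, 63 (2016).

[3] X. Chen, X. Deng, and S.-H. Teng, *Settling the complexity of computing two-player Nash equilibria*, J. ACM, 56 (2009).

[4] B. Cui and X. A. Sun, *Solvability of power flow equations through existence and uniqueness of complex fixed point*, arXiv:1904.08855.

[5] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos, *Pure-Circuit: Strong inapproximability for PPAD*, arXiv:2209.15149.

[6] K. Dvijotham, H. Nguyen, and K. Turitsyn, *Solvability regions of affinely parameterized quadratic equations*, arXiv:1703.08881.

[7] C. J. Earle and R. S. Hamilton, *A fixed point theorem for holomorphic mappings*, Proc. Sympos. Pure Math., 16 (1970), pp. 61–65.

[8] K. Etessami and M. Yannakakis, *On the complexity of Nash equilibria and other fixed points*, SIAM J. Comput., 39 (2010), pp. 2531–2597.

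[9] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity, 5 (1989), pp. 379–416.

[10] D. Lee, H. D. Nguyen, K. Dvijotham, and K. Turitsyn, *Convex restriction of power flow feasibility sets*, arXiv:1803.00818.

[11] D. Lee, K. Turitsyn, D. K. Molzahn, and L. A. Roald, *Feasible path identification in optimal power flow with sequential convex restriction*, arXiv:1906.09483.

[12] D. Lee, K. Turitsyn, and J.-J. Slotine, *Sequential convex restriction and its applications in robust optimization*, arXiv:1909.01778.

[13] S. M. Rump, *Verification methods: Rigorous results using floating-point arithmetic*, Acta Numer., 19 (2010), pp. 287–449.
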